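\documentclass[letterpaper, 11pt, onecolumn]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust,sort]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
Sampling Clocks and the Critical Average Dwell Time for Quantized Output Feedback of Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often a switched linear system may switch if it is to be stabilized from samples of its mode and of its quantized output. Every mode is assumed controllable and observable, and the mean sampling period $\tau_s$ is fixed. The control waveform and the finite data rate may be chosen freely. With periodic, non-pathological sampling and closed quantization cells, the critical average dwell time of the worst plant is exactly $\eta\tau_s$, where $\eta\ge2$ is the largest observability index. If the dwell time exceeds $\tau_s$, an arbitrarily small jitter, fixed in advance, lowers the worst-case value to exactly $2\tau_s$, whatever the state dimension. If the same jitter may depend on past messages, a dwell time above $\tau_s$ suffices by itself. The lower bound $2\tau_s$ holds even without quantization. To prove it, we use a theorem on chords of plane curves to keep two trajectories indistinguishable under every input.
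\end{abstract}

\section{Introduction}
When a switched plant is controlled over a digital channel, the controller learns of a switch only at the next sampling time. Even then it is not told when the switch took place. Each switch therefore adds an unknown real number to the estimation problem, and the samples must remove these unknowns as fast as they arrive.

Liberzon~\cite{Liberzon2014} showed that sampled and quantized {\em state} feedback stabilizes a switched linear system under a dwell-time and an average dwell-time assumption~\cite{Hespanha1999}. Disturbances were added in~\cite{Yang2018}. Berger and Jungers~\cite{Berger2020} proved that any positive average dwell time compatible with an ideal state feedback can be handled by sampling fast enough, and that arbitrary switching in general cannot.

Wakaiki and Yamamoto~\cite{WY2014} treated sampled {\em output} feedback. Their scheme reconstructs the state from $\eta$ consecutive samples in one mode, where $\eta$ is the largest observability index of the sampled modes. With sampling period $\tau_s$, its zooming-out stage needs an average dwell time $\tau_a>\eta\tau_s$, and convergence is proved when
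\begin{equation}\label{eq:WY}
\tau_a>\left(1+\frac{\log\bar\nu}{\log(1/\nu)}\right)\eta\tau_s .
\end{equation}
Here $\nu<1\le\bar\nu$ are the decrease and increase rates of certain Lyapunov functions.

We ask whether the barrier $\eta\tau_s$ belongs to that scheme or to the problem. The question matters for large plants, since $\eta$ equals the state dimension when there is one output. For controllable and observable modes, we show that the barrier belongs to the periodic clock. Periodic sampling works whenever $\tau_a>\eta\tau_s$, and with the closed quantization cells of~\cite{WY2014} it can fail at $\tau_a=\eta\tau_s$. Suppose now that the dwell time exceeds $\tau_s$ and that each sample may be postponed by an arbitrarily small amount. If the postponements are fixed in advance, the worst-case threshold is exactly $2\tau_s$. If they may depend on past messages, no further condition on the average dwell time is needed. We know of no earlier matching upper and lower bounds for this information structure.

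The following difficulty separates the problem from one of observability. Knowing the state is not enough, because a switch may occur while the controller is steering it to the origin. We construct inputs for which the next sample reveals the effect of such a switch. Conversely, a lower bound must withstand every input, including very large ones designed to expose the switching times.

Several ingredients are known. Nonuniform sampling avoids loss of observability in time-invariant systems~\cite{Kreisselmeier1999,Wang2011}. The principle that $2r+1$ generic measurements determine $r$ unknowns is due to Aeyels~\cite{Aeyels1981} and, for analytic systems, to Sontag~\cite{Sontag2002}. Our two genericity lemmas are variants of Sontag's dimension count. We also use generalized holds~\cite{Kabamba1987} and zooming quantizers~\cite{Brockett2000}.

The paper proceeds as follows. Section II describes the setting and states the three main theorems. Section III reduces quantized stabilization to a deadbeat problem with exact measurements. Section IV treats the periodic clock, and Section V the jittered clocks. In Section VI we prove the lower bound $2\tau_s$. Section VII revisits the example of~\cite{WY2014}, and Section VIII concludes.

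{\it Notation:~}
The Euclidean norm is $|\cdot|$, and $\ii$ is the imaginary unit. ``Almost every'' refers to Lebesgue measure. A {\em rational step function} has bounded support, finitely many steps, and rational values and breakpoints. There are countably many such functions. A {\em chord} of a curve $g$ is a vector $g(s)-g(t)$.

\section{Output Stabilization at a Fixed Sampling Rate}
\subsection{Switched Systems and Information Structure}
The plant is
\begin{equation}\label{eq:SLS}
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x,
\end{equation}
with $x(t)\in\R^{\sf n}$, $u(t)\in\R^{\sf m}$, and $y(t)\in\R^{\sf p}$. The signal $\sigma$ takes values in a finite set $\cP$ and is right-continuous and piecewise constant. We write $N_\sigma(t,s)$ for the number of switches in $(s,t]$.

{\sl Switching:~}
For $\tau_d\ge0$, $\tau_a>0$, and $N_0\ge1$, let $\cS(\tau_d,\tau_a,N_0)$ be the class of signals whose switches are at least $\tau_d$ apart and which satisfy
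\[
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0).
\]
For $\tau_d>0$, the class $\cS(\tau_d):=\cS(\tau_d,\tau_d,1)$ consists of all signals with dwell time $\tau_d$. The designer knows the class.

{\sl Sampling:~}
Fix $\tau_s>0$ and a jitter bound $\epsilon\in[0,\tau_s)$. The sampling times satisfy
\[
t_k\in[k\tau_s,\,k\tau_s+\epsilon]\qquad(k=0,1,\dots).
\]
The clock is {\em periodic} if $t_k=k\tau_s$. It is {\em prescribed} if all $t_k$ are fixed in advance, and {\em self-triggered} if $t_{k+1}$ is a function of the messages sent up to $t_k$.

{\sl Quantization:~}
At $t_k$, the space $\R^{\sf p}$ is covered by closed cells, whose number is bounded independently of $k$. The message consists of $\sigma(t_k)$ and the label of a cell containing $y(t_k)$. As in~\cite{WY2014}, any cell containing $y(t_k)$ may be reported. The messages up to $t_k$ determine the next cells and a bounded measurable input on $[t_k,t_{k+1})$.

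A class of signals is {\em stabilizable} with a given type of clock if some such scheme has the following two properties.

\noindent{\sl Convergence to the origin:~}
$x(t)\to0$ for every $x(0)$, every $\sigma$ in the class, and every admissible choice of labels.

\noindent{\sl Lyapunov stability:~}
$\sup_{t\ge0}|x(t)|\to0$ as $x(0)\to0$, uniformly in $\sigma$ and the labels.

\subsection{Main Results}
\begin{assumption}\label{ass:plant}
For every $p\in\cP$, $(A_p,B_p)$ is controllable and $(C_p,A_p)$ is observable.
\end{assumption}

The next assumption is needed only for the periodic clock.

\begin{assumption}\label{ass:index}
Every pair $(C_p,e^{A_p\tau_s})$ is observable. We denote by $\eta$ the least integer such that, for every $p$, the matrices $C_pe^{A_pk\tau_s}$ $(0\le k<\eta)$ have no common nonzero null vector.
\end{assumption}

\begin{theorem}[Periodic clock]\label{thm:periodic}
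(a) Let Assumptions \ref{ass:plant} and \ref{ass:index} hold. If $\tau_a>\eta\tau_s$, then $\cS(0,\tau_a,N_0)$ is stabilizable with the periodic clock.

(b) For every $\eta\ge2$ there is a plant satisfying both assumptions, with index $\eta$, for which $\cS(3\tau_s/2,\eta\tau_s,2)$ is not stabilizable with the periodic clock.
\end{theorem}

\begin{theorem}[Prescribed clock]\label{thm:prescribed}
(a) Let Assumption \ref{ass:plant} hold, and let $\epsilon>0$, $\tau_d>\tau_s+\epsilon$, and $\tau_a>2\tau_s$. Choose an integer $K$ with
\begin{equation}\label{eq:K}
K\left(1-\frac{2\tau_s}{\tau_a}\right)>2({\sf n}+N_0+1).
\end{equation}
For almost every $(\epsilon_0,\dots,\epsilon_{K-1})\in[0,\epsilon]^K$, the class $\cS(\tau_d,\tau_a,N_0)$ is stabilizable with the clock $t_k=k\tau_s+\epsilon_{k\bmod K}$.

(b) There is a plant with ${\sf n}=4$ and ${\sf m}=1$, satisfying Assumption \ref{ass:plant}, for which $\cS(6\tau_s/5,2\tau_s,2)$ is not stabilizable with any prescribed clock with $\epsilon\le\tau_s/10$. This remains true if the exact values $y(t_k)$ are transmitted.
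\end{theorem}

\begin{theorem}[Self-triggered clock]\label{thm:self}
(a) Let Assumption \ref{ass:plant} hold. If $\epsilon>0$ and $\tau_d>\tau_s+\epsilon$, then $\cS(\tau_d)$ is stabilizable with a self-triggered clock.

(b) There is a scalar plant satisfying Assumption \ref{ass:plant} for which $\cS(\tau_d)$ is not stabilizable with any self-triggered clock if $0<\tau_d<\tau_s-\epsilon$.
\end{theorem}

For instance, take the plant of Theorem \ref{thm:prescribed}(b) and $\epsilon=\tau_s/10$. No prescribed clock copes with one switch every two periods. A self-triggered clock copes with one switch every $1.2$ periods.

\begin{remark}
{\bf (1)} In~\cite{WY2014} the modes need only be stabilizable, the gains are given, and the data rate is explicit. Here we design the inputs, and the data rate is finite but is not estimated.

\noindent{\bf (2)} Stabilizable modes admit no threshold of the above kind. Take $B_p=0$, $C_p=I$, and two Hurwitz matrices that a periodic signal destabilizes~\cite{LiberzonBook}. Multiplying both by a small positive number makes the dwell time of that signal as large as we wish.
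\end{remark}

\section{Reduction to Deadbeat Control}
Fix an integer $K$ and consider the {\em block} $[0,K\tau_s]$. We first enlarge the set of possible behaviors so that it becomes compact.

A {\em scenario} $\theta$ consists of a state $x(0)$ with $|x(0)|\le1$, modes $\pi_0,\dots,\pi_r$ with $\pi_i\ne\pi_{i-1}$, and times $0=T_0\le T_1\le\dots\le T_{r+1}=K\tau_s$ such that
\[
T_j-T_i\ge(j-i)\tau_d,\qquad j-i+1\le N_0+\frac{T_j-T_i}{\tau_a}\qquad(1\le i\le j\le r).
\]
Mode $\pi_i$ acts on $[T_i,T_{i+1}]$. Since
\[
r\le\bar r:=N_0+K\tau_s/\tau_a,
\]
the set $\Theta$ of scenarios is a finite disjoint union of compact sets. For a fixed input, $x(t)$ is continuous in $\theta$. The restriction of a signal in $\cS(\tau_d,\tau_a,N_0)$ to any interval of length $K\tau_s$ satisfies these constraints.

A {\em reading} of $\theta$ at time $t$ is a pair $(\pi_i,C_{\pi_i}x(t))$ with $T_i\le t\le T_{i+1}$. Thus either mode may be read at a switching time. An {\em exact strategy} fixes $t_0$ and applies $u=0$ before $t_0$. After each reading, it chooses the next sampling time and the input until that time. These choices may be arbitrary functions of the readings so far. Within a block we put $t_K=K\tau_s$.

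\begin{theorem}\label{thm:reduction}
Suppose that the following two conditions hold for some $K$.

(D) Some exact strategy achieves $x(K\tau_s)=0$ for all scenarios and all their readings.

(O) There are fixed sampling times $t_0,\dots,t_{K-1}$ such that, when $u=0$, the outputs read at these times can all vanish only if $x(0)=0$.

\noindent Then $\cS(\tau_d,\tau_a,N_0)$ is stabilizable with a self-triggered clock. If the strategy in (D) always uses the times in (O), then the clock that repeats these times in every block suffices.
\end{theorem}

The strategy in (D) need not be continuous. The next lemma shows that it can nevertheless be quantized.

\begin{lemma}\label{lem:quantize}
Assume (D), and let $\rho>0$. There is a strategy with finitely many closed cells at each sample that achieves $|x(K\tau_s)|<\rho$ for all scenarios. It uses finitely many of the inputs and sampling times of the exact strategy.
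\end{lemma}

\begin{proof}
A {\em history} $\mathbf h$ of length $k$ is a list of $k$ pairs in $\cP\times\R^{\sf p}$. The exact strategy assigns to it times $t_0,\dots,t_k$ and an input on $[0,t_k)$. On histories that cannot occur, we extend it by zero inputs and admissible times. Let $\Theta(\mathbf h)$ be the set of scenarios that can produce $\mathbf h$. It is compact and possibly empty.

By downward induction on $k$, we construct an open set $O(\mathbf h)\supset\Theta(\mathbf h)$ and a quantized strategy for the samples $k,\dots,K-1$. When preceded by the input assigned to $\mathbf h$, this strategy will achieve $|x(K\tau_s)|<\rho$ for all $\theta\in O(\mathbf h)$. For $k=K$, take $O(\mathbf h)=\{\theta:|x(K\tau_s)|<\rho\}$.

Let $k<K$. Under the input assigned to $\mathbf h$, the set
\[
G=\{(\theta,p,y):\ \theta\in\Theta,\ (p,y)\text{ is a reading of $\theta$ at }t_k\}
\]
is compact. Choose a closed cube $Y$ whose interior contains all its $y$-components. For $(p,y)\in\cP\times Y$, the compact sets
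\[
\Theta(\mathbf h)\times\{y\}\quad\text{and}\quad
\{(\theta,y'):(\theta,p,y')\in G,\ \theta\notin O(\mathbf h,p,y)\}
\]
are disjoint. Hence there are open sets $U_{p,y}\supset\Theta(\mathbf h)$ and $V_{p,y}\ni y$ whose product misses the second set.

For each $p$, select finitely many $V_{p,y}$ that cover $Y$. Let $O(\mathbf h)$ be the intersection of all the corresponding $U_{p,y}$. Divide $Y$ into equal closed boxes so small that, for each $p$, every box lies in a selected $V_{p,y}$. These boxes and the closure of $\R^{\sf p}\setminus Y$, which is never reported, are the cells. On receiving $p$ and a box, pick a selected $V_{p,y}$ containing the box, and continue as for the history $(\mathbf h,p,y)$. If $\theta\in O(\mathbf h)$, then $\theta\in O(\mathbf h,p,y)$, so the induction is complete. For the empty history, $\Theta(\mathbf h)=\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}.]
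We work in cycles of two blocks. Let $x_0$ and $x^+$ be the states at the beginning and the end of a cycle. By (O) and compactness, there is $M\ge1$ such that, as long as $u=0$ in the cycle,
\[
|x(t)|\le M|x_0|,\qquad |y(t)|\le M|x_0|,\qquad |x_0|\le M\max_{k<K}|y(t_k)|.
\]
Put $\rho=1/(4M^3)$. Each cycle has a scale $\mu>0$, which is initially $1$.

In the first block we set $u=0$ and sample at the times in (O). We use the inner cell $\{|y|\le\rho\mu\}$, the middle cell $\{\rho\mu\le|y|\le\mu\}$, and the outer cell $\{|y|\ge\mu\}$. The second block and the next scale $\mu^+$ are chosen as follows.
\begin{enumerate}
\item If the outer cell was reported, keep $u=0$ and put $\mu^+=2M\mu$.
\item If only the inner cell was reported, keep $u=0$ and put $\mu^+=\mu/2$.
\item Otherwise the state at the end of the first block has norm at most $M^2\mu$. Run the strategy of Lemma \ref{lem:quantize} with its cells and inputs multiplied by $M^2\mu$, and put $\mu^+=\mu/2$.
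\end{enumerate}
In case 1, $|x^+|/\mu^+\le|x_0|/(2\mu)$. In cases 2 and 3,
\[
|x^+|\le\rho M^2\mu=\mu^+/(2M).
\]
The inequality $|x_0|\le\mu/(2M)$ excludes case 1. It therefore holds from some cycle on, and $\mu$ is then halved in every cycle.

In case 3 the middle cell was reported, so $\rho\mu\le M|x_0|$. The input is then bounded by a constant times $|x_0|$. Thus there is $M'\ge1$ with $|x(t)|\le M'|x_0|$ throughout every cycle, and convergence follows.

Finally, let $|x(0)|\le1/(2M)$. In cycle number $l=0,1,\dots$ we have
\[
|x(t)|\le\min\{(M')^{l+1}|x(0)|,\ M'2^{-l}\}.
\]
The supremum of the right side over $l$ tends to zero with $|x(0)|$. This is Lyapunov stability.
\end{proof}

\section{Periodic Clock}
\subsection{Sufficiency}
\begin{proof}[Proof of Theorem \ref{thm:periodic}(a).]
Choose $\delta\in(0,\tau_s)$ with $\eta\tau_s+\delta<\tau_a$. Then choose $K$ with $K\tau_s/(\bar r+1)>\eta\tau_s+\delta$. Every scenario has a gap $T_{i+1}-T_i>\eta\tau_s+\delta$, and hence an index $k_*$ with
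\begin{equation}\label{eq:window}
[t_{k_*-\eta+1},\,t_{k_*}+\delta]\subset(T_i,T_{i+1}).
\end{equation}
This gives (O).

For (D), suppose that the last $\eta$ modes read up to $t_k$ all equal $p$. From the last $\eta$ outputs and the input applied between them, compute $\hat x_k$ by a linear formula that returns $x(t_k)$ for every trajectory of mode $p$. Apply an input, linear in $\hat x_k$, that steers $\hat x_k$ to zero in mode $p$ within time $\delta$. At all other times let $u=0$.

By \eqref{eq:window}, $x(t_{k_*}+\delta)=0$. Let $k>k_*$, and assume inductively that $x$ and $u$ vanish on $[t_{k_*}+\delta,t_k]$. We check that $\hat x_k=0$ whenever it is computed. If the last $\eta$ samples all come after $t_{k_*}$, the data are zero. Otherwise their common mode is $\pi_i$. The zero trajectory belongs to every mode, so the data come from a trajectory of mode $\pi_i$, and $\hat x_k=x(t_k)=0$. The state therefore stays at zero.
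\end{proof}

\subsection{Sharpness}
The idea is to make a switch just after a sample look like a switch at a later time $T_*$.

\begin{proof}[Proof of Theorem \ref{thm:periodic}(b).]
Rescale time so that $\tau_s=1$, and fix an irrational $T_*\in(0,1/2)$. Let $\Omega$ be a real $\eta\times\eta$ matrix with eigenvalues $2\pi\ii(2l-\eta-1)/T_*$, $l=1,\dots,\eta$. Then $e^{\Omega T_*}=I$, and $e^{\Omega k}$ has simple eigenvalues for every integer $k\ge1$. Choose a row vector $c$ with $(c,\Omega)$ observable, and $b\ne0$ with
\begin{equation}\label{eq:hidden}
ce^{\Omega k}b=0\qquad(k=1,\dots,\eta-1).
\end{equation}
If $b$ were an eigenvector of $e^{\Omega\eta}$, it would be an eigenvector of $\Omega$ with $cb=0$, which is impossible. Hence some row vector $f_0$ satisfies $f_0b=0$ and $f_0e^{\Omega\eta}b=1$. Choose $\gamma$ with $e^{\gamma\eta}(1-e^{-T_*})\ge10$, and set
\begin{gather*}
A=\diag(\Omega+\gamma I,\ \Omega+(\gamma+1)I),\qquad C=\diag(c,c),\\
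b_0=\begin{bmatrix}b\\0\end{bmatrix},\qquad b_1=\begin{bmatrix}0\\b\end{bmatrix},\qquad f=[f_0\ \ f_0].
\end{gather*}
For $p=(p_0,p_1)\in\{0,1\}^2$, define
\[
S_p=I+(p_0b_0+p_1b_1)f,\qquad (A_p,B_p,C_p)=(S_pAS_p^{-1},\ S_p,\ CS_p^{-1}).
\]
Both assumptions hold, with index $\eta$. The variable $\chi=S_\sigma^{-1}x$ satisfies $\dot\chi=A\chi+u$ and $y=C\chi$ between switches. Since $fb_0=fb_1=0$, it jumps to $\chi\pm b_jf\chi$ when only the bit $p_j$ changes.

Fix any scheme. Suppose that the message at time $0$ has been sent and that $f\chi(0)\ne0$. We show that one switch in $(0,T_*]$ and admissible labels can give
\begin{equation}\label{eq:double}
|f\chi(\eta)|\ge2|f\chi(0)|.
\end{equation}

For a given input, let $\chi^\circ$ be the solution without a switch. It is already determined on $[0,1]$. Changing $p_j$ at $T\in(0,T_*]$ gives
\[
\chi_T(t)=\chi^\circ(t)\pm e^{A(t-T)}b_jf\chi^\circ(T)\qquad(t\ge T).
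\]
We use this formula also to define $\chi_0$. For $t\ge T_*$,
\begin{equation}\label{eq:chidiff}
\chi_0(t)-\chi_{T_*}(t)=\pm a_je^{At}b_j,\qquad
a_j=f\chi(0)-e^{-(\gamma+j)T_*}f\chi^\circ(T_*).
\end{equation}
Because $a_1-e^{-T_*}a_0=(1-e^{-T_*})f\chi(0)$, we can choose $j$ with $|a_j|\ge(1-e^{-T_*})|f\chi(0)|/2$.

Run the closed loop for a sequence of switching times $T\downarrow0$. Along a subsequence, the messages at times $1,\dots,\eta-1$ are the same. So are the cells and the input on $[0,\eta)$. Fix this input. The outputs at these times converge to those of $\chi_0$, which equal those of $\chi_{T_*}$ by \eqref{eq:hidden} and \eqref{eq:chidiff}. Since the cells are closed, the same messages are admissible for the switch at $T_*$.

Moreover, \eqref{eq:chidiff} gives $|f\chi_0(\eta)-f\chi_{T_*}(\eta)|\ge5|f\chi(0)|$. Thus \eqref{eq:double} holds either for $T_*$ or for some small $T$ in the subsequence.

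Repeating this step yields an unbounded trajectory with one switch in each interval $(k\eta,k\eta+T_*]$. Its signal belongs to $\cS(3/2,\eta,2)$.
\end{proof}

\begin{remark}
Closedness of the cells accounts for at most one period in this bound. Put $b'=e^{\Omega}b$. As above, $b'$ and $e^{\Omega(\eta-1)}b'$ are independent, so some involution $S_1$ exchanges them. Form two modes from $A=\Omega+I$, $C=c$, $S_0=I$, and $S_1$. If they alternate at the multiples of $\eta-1$, the free trajectory from $b'$ is unbounded and all its output samples vanish. Adding it to a closed-loop trajectory changes no measurement. Hence $\tau_a=(\eta-1)\tau_s$ can be insufficient even with exact outputs.
\end{remark}

\section{Jittered Clocks}
We build the strategy in (D) from a ``locating'' stage, which finds the state, and a ``steering'' stage, which brings it to zero. We describe the second stage first, because it dictates the inputs of the first.

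Assume $\tau_d>\tau_s+\epsilon$, and let $p_k$ be the mode read at $t_k$. If $p_k=p_{k-1}$, this mode acts throughout $[t_{k-1},t_k]$. Otherwise there is exactly one switch in $[t_{k-1},t_k]$. In that case the dwell time keeps mode $p_k$ active on the {\em safe window}
\[
[t_k,\,t_k+\delta_0],\qquad \delta_0=\min\{\tau_d-\tau_s-\epsilon,\ \tau_s-\epsilon\}>0.
\]
Put $L=K-2$. We say that $x(t_k)$ is {\em known} if it is the same for all scenarios consistent with the readings up to $t_k$.

\subsection{Steering Stage}
Start from a state $\xi$ in mode $p$, and apply an input $u$ on $[0,h]$. Let $X_q(T)$ be the state at time $h$ if the plant switches to $q$ at $T\in[0,h]$. We call $\xi$ {\em $(p,h)$-prepared} if some $u$ has two properties:
\begin{enumerate}
\item Without a switch, the state at time $h$ is zero.
\item For every $q\ne p$, $C_qX_q(T)=C_qX_q(T')$ implies $X_q(T)=X_q(T')$.
\end{enumerate}
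From a known prepared state, the controller thus either reaches the origin or knows the state again one sample later.

\begin{lemma}\label{lem:prepared}
There is a countable set $\cH$ such that, for all $p$ and all positive $h\notin\cH$, the set of $(p,h)$-prepared states contains balls of arbitrarily large radius.
\end{lemma}

\begin{proof}
Let $x$ be the trajectory without a switch. Differentiating the variation-of-constants formula gives
\begin{equation}\label{eq:dX}
\frac{dX_q}{dT}=e^{A_q(h-T)}\bigl[(A_p-A_q)x(T)+(B_p-B_q)u(T)\bigr].
\end{equation}
If $(A_q,B_q)=(A_p,B_p)$, then $X_q$ is constant. We consider only the other modes $q$.

For a polynomial input $v$, let $x_v$ be the solution of mode $p$ on $\R$ with $x_v(0)=0$. Put
\[
d_q(s)=(A_p-A_q)x_v(s)+(B_p-B_q)v(s).
\]
Polynomials that vanish at $1$ are dense in $L^2(0,1)$. By controllability, $v\mapsto(x_v(1),v(1))$ is therefore onto $\R^{\sf n+m}$. So the $v$ with $d_q\equiv0$ form a proper subspace. Fix $v$ outside these finitely many subspaces, and write
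\[
d_q(s)=s^{m_q}g_q(s),\qquad g_q\text{ analytic},\quad g_q(0)\ne0.
\]
Let $\cH$ be the set of $h$ such that
\begin{equation}\label{eq:H}
C_qe^{A_qh}g_q(0)=0
\end{equation}
for one of the pairs $(p,q)$ considered. It is countable by observability and analyticity.

Let $h\notin\cH$. Choose $\delta\in(0,h)$ so small that, for every $q$, some component of $C_qe^{A_q(h-T)}g_q(T-\delta)$ has no zero on $[0,\delta]$. Start from $\xi=x_v(-\delta)$. Apply $u(T)=v(T-\delta)$ on $[0,\delta)$, and $u=0$ afterwards. Without a switch, the state vanishes on $[\delta,h]$. By \eqref{eq:dX}, a component of $C_qX_q$ is strictly monotone on $[0,\delta]$, and $X_q$ is constant on $[\delta,h]$. Thus $\xi$ is prepared.

Now add a small vector $\Delta$ to $\xi$. Add to $u$ a bounded input, linear in $\Delta$, that steers $\Delta$ to zero at time $\delta/2$. The derivative of the chosen component is unchanged after $\delta/2$. Before $\delta/2$ it was bounded away from zero, so it keeps its sign. Hence a ball around $\xi$ is prepared. By linearity, so is every positive multiple of this ball.
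\end{proof}

The controller can therefore prepare the state without knowing it. Suppose that $t_k$ has been chosen, together with a tentative next sampling time $t_k+h$ with $h\notin\cH$. A {\em probe} is a rational step function, supported in $(t_{k-1},t_k)$, that makes $x(t_k)$ $(p_{k-1},h)$-prepared whenever $p_k=p_{k-1}$.

Probes exist. Indeed, for the input applied so far, $x(t_{k-1})$ is bounded on $\Theta$. The states reachable from zero by rational step functions are dense. One such input therefore moves all the possible states into a large ball from Lemma \ref{lem:prepared}. This choice depends only on the sampling times, the earlier input, and $p_{k-1}$.

\begin{lemma}\label{lem:steer}
Let $1\le k\le L$. If a probe was applied on $(t_{k-1},t_k)$ and $x(t_k)$ is known, then the strategy can be continued so that $x(K\tau_s)=0$.
\end{lemma}

\begin{proof}
If $p_k\ne p_{k-1}$, steer the state to zero in the safe window. Otherwise $x(t_k)$ is prepared. Apply its associated input and sample at the tentative time. If $p_{k+1}=p_k$, the state is zero. If not, $x(t_{k+1})$ is known, and we steer it to zero in the safe window after $t_{k+1}$. In each case we then keep $u=0$.
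\end{proof}

This lemma also saves one period for periodic clocks outside $\cH$.

\begin{corollary}\label{cor:periodic}
Let Assumptions \ref{ass:plant} and \ref{ass:index} hold. If $\tau_s\notin\cH$, $\tau_d>\tau_s$, and $\tau_a>(\eta-1)\tau_s$, then $\cS(\tau_d,\tau_a,N_0)$ is stabilizable with the periodic clock.
\end{corollary}

\begin{proof}
Choose $K$ with $L>(\eta-1)(\bar r+1)$. Then $p_1,\dots,p_L$ contains $\eta$ equal consecutive terms, and the state is known at the last of them. With $u=0$ this gives (O). With probes, Lemma \ref{lem:steer} gives (D).
\end{proof}

\subsection{Locating Stage for a Prescribed Clock}
\begin{lemma}\label{lem:generic}
Let $d<L$, let $p_1,\dots,p_L\in\cP$, and let $e_1,\dots,e_L:\R^d\to\R^{\sf n}$ be locally Lipschitz. For almost every $(t_1,\dots,t_L)$, there is no $\vartheta\in\R^d$ such that
\[
e_k(\vartheta)\ne0\quad\text{and}\quad C_{p_k}e^{A_{p_k}t_k}e_k(\vartheta)=0\qquad(k=1,\dots,L).
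\]
\end{lemma}

\begin{proof}
Suppose that $\xi\ne0$ and $C_pe^{A_pt}\xi=0$. By observability, some component of $s\mapsto C_pe^{A_ps}\xi$ is a nonzero analytic function. One of its derivatives, possibly of order zero, has a simple zero at $t$. By the implicit function theorem, all such pairs $(\xi,t)$ lie on countably many graphs $t=g(\xi)$ of smooth functions on open sets.

The exceptional $(t_1,\dots,t_L)$ therefore lie in the images of countably many locally Lipschitz maps $\vartheta\mapsto(g_k(e_k(\vartheta)))_{k=1}^L$. These images are null because $d<L$.
\end{proof}

Let $\Phi^p_{t,s}$ be the flow of mode $p$ from time $s$ to time $t$ under a given input. It is defined for all real $s$ and $t$, and it is affine with linear part $e^{A_p(t-s)}$. For successive modes $\pi_0,\pi_1,\dots$, put
\[
\Psi(\xi,T_1,\dots,T_i)=\Phi^{\pi_i}_{0,T_i}\circ\Phi^{\pi_{i-1}}_{T_i,T_{i-1}}\circ\dots\circ\Phi^{\pi_0}_{T_1,0}(\xi),
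\]
with $\Psi(\xi)=\xi$ for $i=0$. These maps are locally Lipschitz.

We now number the modes and switches of a scenario starting from the reading at $t_0$. Let $i(k)$ be the number of changes in $p_0,\dots,p_k$, and let $\xi=\Phi^{p_0}_{0,t_0}(x(t_0))$. Then
\begin{equation}\label{eq:Psi}
x(t_k)=\Phi^{p_k}_{t_k,0}\bigl(\Psi(\xi,T_1,\dots,T_{i(k)})\bigr).
\end{equation}
Take $u=0$ and $e_k=\Psi(\xi,T_1,\dots,T_{i(k)})$, and apply Lemma \ref{lem:generic} to each of the finitely many lists of modes. We obtain
\begin{equation}\label{eq:O}
L>{\sf n}+\bar r\quad\Longrightarrow\quad\text{(O) holds for almost every }(t_0,\dots,t_{K-1}).
\end{equation}

For (D), it is not enough to separate every pair of trajectories at some sample. We need one sample at which all consistent trajectories agree. The proof shows that a whole chain of rivals carries no more parameters than a single rival.

\begin{proof}[Proof of Theorem \ref{thm:prescribed}(a).]
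Condition \eqref{eq:K} says that $L>2{\sf n}+2\bar r$. Almost every clock satisfies (O) and has all $t_{k+1}-t_k\notin\cH$. Apply probes until the state is known at some $k\ge1$. By Lemma \ref{lem:steer} and Theorem \ref{thm:reduction}, it remains to show that, for almost every clock, this always happens by $k=L$.

Suppose that for some scenario and some readings, none of $x(t_1),\dots,x(t_L)$ is known. Put $k_1=L$. There is a rival scenario with the same readings up to $t_{k_1}$ and a different state at $t_{k_1}$. Let $k_2$ be the largest $k\in[1,k_1)$ at which the two states agree, and let $k_2=0$ if there is none. If $k_2\ge1$, choose a new rival for $t_{k_2}$ and repeat. This partitions $\{1,\dots,L\}$ into groups $(k_{l+1},k_l]$. Throughout group $l$, rival $l$ has the true outputs but not the true states.

Let $\xi,T_1,\dots,T_r$ be the true parameters in \eqref{eq:Psi}, where $r=i(L)$. For $i(k_{l+1})<i\le i(k_l)$, let $T_i'$ be the $i$th switching time of rival $l$. These ranges of indices are disjoint. Let $\xi'$ be the initial parameter of the last rival, and put
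\[
\vartheta=(\xi,\xi',T_1,\dots,T_r,T_1',\dots,T_r')\in\R^{2{\sf n}+2r}.
\]
For $k$ in group $l$, set $a=i(k_{l+1})$ and
\[
e_k(\vartheta)=\Psi(\xi,T_1,\dots,T_{i(k)})-\Psi(\xi,T_1,\dots,T_a,T'_{a+1},\dots,T'_{i(k)}).
\]
In the last group, where $k_{l+1}=0$, use $\xi'$ in place of $\xi$ in the second term.

Every other rival $l$ has the true state at $t_{k_{l+1}}$. So in all groups the second term describes the rival's state through \eqref{eq:Psi}. The two states at $t_k$ thus differ by $e^{A_{p_k}t_k}e_k(\vartheta)$. It follows that $e_k(\vartheta)\ne0$ and $C_{p_k}e^{A_{p_k}t_k}e_k(\vartheta)=0$ for $k=1,\dots,L$.

The maps $e_k$ are determined by the list of modes, the partition, and the input. The input is a rational step function. Hence only countably many families $(e_k)$ can arise, even as the clock varies. Since $2{\sf n}+2r<L$, Lemma \ref{lem:generic} excludes all of them for almost every clock.
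\end{proof}

\subsection{Locating Stage for a Self-triggered Clock}
A self-triggered clock can be chosen generic relative to the states that are still possible. We may then count the parameters of one trajectory instead of two.

For $d\ge0$, write $\dim X\le d$ if $X\subset\R^{\sf n}$ is covered by the images of countably many analytic maps from connected open subsets of $\R^d$. For $d=0$ this means that $X$ is countable. Write $\dim X\le-1$ if $X$ has at most one point.

\begin{lemma}\label{lem:fiber}
Let $\dim X\le d$ with $d\ge0$, and let $q\in\cP$. For all $t$ outside a countable set and for every $y$,
\[
\dim\{\xi\in X:C_qe^{A_qt}\xi=y\}\le d-1.
\]
\end{lemma}

\begin{proof}
Two distinct points have different images under $C_qe^{A_qt}$ except for countably many $t$. This proves the case $d=0$.

Let $d\ge1$. A constant covering map contributes one point. For each nonconstant covering map $g$, choose two distinct points of its image and exclude the $t$ that fail to separate them. Then, for every $y$, some component of $C_qe^{A_qt}g-y$ is a nonzero analytic function. At each of its zeros, some partial derivative, possibly of order zero, vanishes and has nonzero gradient. Its zero set thus lies in countably many analytic hypersurfaces.
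\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:self}.]
(a) Here $\bar r=1+K\tau_s/\tau_d$, so we can choose $K$ with $L>{\sf n}+\bar r$. Then \eqref{eq:O} gives (O).

For (D), let $t_0=0$, and let $Z_k$ be the set of states at $t_k$ that are consistent with the readings. We have $\dim Z_0\le{\sf n}$. Suppose that $\dim Z_k\le d$ with $d\ge0$, and put $p=p_k$. For each continuation $v$ of the input by a rational step function, define
\begin{align*}
Y(v,p)&=\Phi^p_{0,t_k}(Z_k),\\
Y(v,q)&=\{\Phi^q_{0,T}\Phi^p_{T,t_k}(\xi):\ \xi\in Z_k,\ t_k\le T\le(k+1)\tau_s+\epsilon\}\qquad(q\ne p).
\end{align*}
Then $\dim Y(v,p)\le d$. The flows are analytic in $T$ on each step of the input, so $\dim Y(v,q)\le d+1$.

Choose an admissible $t_{k+1}$ outside the exceptional sets of Lemma \ref{lem:fiber} for all these countably many sets. We also require $(k+2)\tau_s-t_{k+1}\notin\cH$. Then choose a probe $v$, with tentative time $(k+2)\tau_s$.

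After the next reading, $Z_{k+1}$ lies in an affine image of a fiber of $Y(v,p_{k+1})$. Thus $\dim Z_{k+1}\le d$ if the mode has changed, and $\dim Z_{k+1}\le d-1$ if it has not. At least ${\sf n}+1$ of the first $L$ intervals show no change. The state is therefore known at some $k\in[1,L]$, and Lemma \ref{lem:steer} gives (D).

(b) We use a variant of the example in~\cite{Berger2020}: $\dot x=x+\sigma u$, $y=x$, with $\sigma\in\{-1,1\}$. Choose $x(0)$ so that $x(t_0)\ne0$. After the message at $t_k$, the length $h=t_{k+1}-t_k$ and the input are fixed. Without a switch, $x(t_{k+1})=e^hx(t_k)+a$ for some number $a$. With a switch at $t_k+\delta$, it tends to $e^hx(t_k)-a$ as $\delta\downarrow0$.

One of these options, with $\delta\le\tau_s-\epsilon-\tau_d$ small enough, gives $|x(t_{k+1})|\ge|x(t_k)|$. The resulting signal belongs to $\cS(\tau_d)$, and the state does not converge to zero.
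\end{proof}

\section{Two Samples per Switch Are Not Enough}
We now prove Theorem \ref{thm:prescribed}(b). Two trajectories have two free switching times, which suggests that two output samples can be matched. This count is not a proof, because the controller shapes the equations. For example, it may hold one trajectory at the origin, where the switching time has no effect. We design a plant with two kinds of switch, one of which succeeds against any given input.

\subsection{A Lemma on Chords}
The following dichotomy selects the kind of switch. Its proof is a winding-number argument of the type used for horizontal chords~\cite{Hopf1937} and for the mountain-climbing problem~\cite{Whittaker1966}.

\begin{lemma}\label{lem:chord}
Let $f:[0,\pi]\to\R$ be continuous, and let $D>0$. If $D$ is not a chord of the curve $\varphi\mapsto e^{\ii\varphi}f(\varphi)$, then $|f|\le4D$ on some interval of length $1/3$.
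\end{lemma}

\begin{proof}
We claim that $E=\{\varphi:f(\varphi)\sin\varphi\ge2D\}$ is empty or has diameter less than $1/2$. Otherwise its least and greatest points satisfy $\varphi_2-\varphi_1\ge1/2$. Put
\[
g(\varphi)=e^{\ii\varphi}\max\{f(\varphi),0\},\qquad G(s,t)=g(s)-g(t)-D.
\]
The image of $g$ lies on the original curve, since $f$ has a zero if it is negative anywhere. Hence $G$ has no zero on $[0,\pi]^2$.

The function $\im g$ is nonnegative and vanishes at $0$ and $\pi$. It equals $2D$ at $\varphi_1$ and $\varphi_2$, and it is smaller outside $[\varphi_1,\varphi_2]$. Let $\varphi_*$ be a point where it is largest. We have
\[
G(\varphi_1,\varphi_2)=2D(\cot\varphi_1-\cot\varphi_2)-D\ge0,\qquad G(\varphi_*,\varphi_*)=-D,
\]
and the first value is positive because $G$ has no zero. Consider the polygonal paths
\begin{gather*}
(\varphi_1,\varphi_2)\to(\varphi_1,\pi)\to(\varphi_*,\pi)\to(\varphi_*,\varphi_*),\\
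(\varphi_1,\varphi_2)\to(0,\varphi_2)\to(0,\varphi_*)\to(\varphi_*,\varphi_*).
\end{gather*}
On the first, $\im G\ge0$, so the argument of $G$ changes by $\pi$. On the second, $\im G\le0$, so it changes by $-\pi$. This is impossible for a map without zeros on a square, and the claim follows.

The same claim holds for $-f$. Remove from $[\pi/6,5\pi/6]$ two intervals of length less than $1/2$ that contain the two sets. At most three intervals remain, with total length greater than $1$. On them $|f|\le4D$.
\end{proof}

\subsection{The Plant}
Let $\tau_s=1$ and $\omega=5\pi/2$. The state is $(z,w,\zeta)\in\R\times\R\times\mathbb C$. A mode is a triple $(\lambda,\nu,c)$ with $\lambda,\nu\in\{0,1\}$ and $c\in\Gamma$. The finite set $\Gamma\subset\mathbb C\setminus\{0\}$ contains $1$ and will be chosen below. Consider
\begin{equation}\label{eq:plant}
\begin{gathered}
\dot z=u,\qquad \dot w=\lambda w+z,\qquad \dot\zeta=\ii\omega\zeta+w+\nu(u-\ii\omega z),\\
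y=\bigl(\re(c\zeta_\lambda)-w,\ z\bigr),\qquad \zeta_\lambda:=\zeta+\frac{w}{\ii\omega-\lambda}.
\end{gathered}
\end{equation}
The variable $\tilde\zeta=\zeta-\nu z$ has derivative $\ii\omega\tilde\zeta+w$. Each mode is thus a chain $u\to z\to w\to\re\tilde\zeta\to\im\tilde\zeta$, and is controllable.

Take two solutions of one mode with the same $u$ and the same $z$. Their difference satisfies
\begin{equation}\label{eq:alphabeta}
\Delta\zeta_\lambda(t)=\alpha e^{\ii\omega t},\qquad \Delta w(t)=\beta e^{\lambda t}
\end{equation}
for some $\alpha\in\mathbb C$ and $\beta\in\R$. Since $z$ is measured, this shows that each mode is observable.

For $t'\in[1,1.1]$ and $t''\in[2,2.1]$, we have $\sin\omega(t''-t')\ge1/\sqrt2$. Hence there is a unique $\kappa_\lambda\in\mathbb C$ with
\[
\re(\kappa_\lambda e^{\ii\omega t})=e^{\lambda t}\qquad(t=t',t'').
\]
There is an absolute constant $S$ such that $1\le|\kappa_\lambda|\le S$. By \eqref{eq:alphabeta}, the two solutions have equal outputs at $t'$ and $t''$ if
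\begin{equation}\label{eq:match}
c\alpha=\kappa_\lambda\beta.
\end{equation}

\subsection{Keeping Two Trajectories Indistinguishable}
Fix a prescribed clock with $\epsilon\le1/10$ and any controller that uses the exact samples. Two closed-loop trajectories on $[0,t_{2k}]$ are {\em twins at stage $k$} if the following conditions hold.
\begin{enumerate}
\item They have the same $z$, and the same sampled modes and outputs.
\item Each switches exactly once in $[2l+1/5,\,2l+1]$ for $l=0,\dots,k-1$, and at no other time.
\item In their current mode, $\Delta w(2k)\ne0$ and $|\Delta\zeta_\lambda(2k)|\le S|\Delta w(2k)|$.
\end{enumerate}

\begin{lemma}\label{lem:twins}
There are a finite set $\Gamma$ and a number $b\in(0,1)$, independent of the clock and the controller, with the following property. From twins at stage $k$ with $|\Delta w(2k)|=R$, one obtains twins at stage $k+1$ with $|\Delta w(2k+2)|\ge bR$. Moreover, one of the following holds.

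(A) The new twins extend the two old twins.

(B) Both new twins extend the same old twin. They coincide up to a time in $[2k,2k+1]$ at which $|w|\ge R/2$.
\end{lemma}

\begin{proof}
Shift time by $2k$, and divide the states and the input by $\Delta w(2k)$. Then $\Delta w(0)=1$, and $\alpha_0:=\Delta\zeta_\lambda(0)$ satisfies $|\alpha_0|\le S$. Let $t',t''$ be the next two sampling times. The common input, and hence $z$, is already determined on $[0,1]$.

We shall switch two trajectories to a common new mode at times $T,T'\in I:=[1/5,1]$. Afterwards their difference has the form \eqref{eq:alphabeta} under any common input. If \eqref{eq:match} holds in the new mode, they give the same samples at $t'$ and $t''$, so the controller does apply a common input. It thus suffices to obtain \eqref{eq:match} with $|\beta|\ge b$ and $|\alpha|\le S|\beta|$. Put
\[
g(T)=e^{-\ii\omega T}z(T)\quad(T\in I),\qquad d=(1-2\nu)(\alpha_0-\kappa_\lambda).
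\]

{\sl Case A: $d$ is a chord of $g$.~}
Let $g(T)-g(T')=d$. Switch the first twin at $T$ and the second at $T'$ to the mode $(\lambda,1-\nu,1)$. Such a switch at $T$ leaves $z$ and $w$ unchanged, and it adds
\[
(1-2\nu)\bigl(z(t)-e^{\ii\omega(t-T)}z(T)\bigr)
\]
to $\zeta(t)$. Hence $\beta=1$ and $\alpha=\alpha_0-(1-2\nu)d=\kappa_\lambda$, as required.

{\sl Case B: $d$ is not a chord of $g$.~}
Then $0<|d|\le2S$. Since $\pi/\omega=2/5$, there is $a_0\in[1/5,3/5]$ such that $e^{-\ii\omega a_0}$ is a real multiple of $d$. Lemma \ref{lem:chord} applies to $f(\varphi)=z(a_0+\varphi/\omega)$ with $D=|d|$. Put $\ell=1/(4+32S)$, which is less than $1/(3\omega)$. We obtain an interval $[a,a+\ell]\subset I$ on which $|z|\le8S$.

Continue both twins without switching. Their $w$-components differ by $e^{\lambda a}\ge1$ at time $a$. One of them, say $w^\circ$, therefore has $|w^\circ(a)|\ge1/2$. The function $W=w^\circ/w^\circ(a)$ satisfies $W(a)=1$ and $|\dot W|\le|W|+16S$. By the choice of $\ell$,
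\begin{equation}\label{eq:W}
1/2\le W\le3/2,\qquad|\dot W|\le2+16S\qquad\text{on }[a,a+\ell].
\end{equation}

Discard the other twin. Put $\lambda'=1-\lambda$, and switch two copies of the retained twin to the mode $(\lambda',\nu,c)$ at times
\begin{equation}\label{eq:square}
T\in[a,a+\ell/3],\qquad T'\in[a+2\ell/3,a+\ell].
\end{equation}
Only the equation for $w$ changes. By \eqref{eq:dX}, the difference of the two copies has
\[
\beta=(\lambda'-\lambda)w^\circ(a)\int_T^{T'}v(s)\,ds,\qquad
\frac\alpha\beta=m(T,T'):=\frac{\int_T^{T'}\psi(s)v(s)\,ds}{\int_T^{T'}v(s)\,ds},
\]
where
\[
v(s)=e^{-\lambda's}W(s)>0,\qquad \psi(s)=\frac{e^{(\lambda'-\ii\omega)s}}{\ii\omega-\lambda'}.
\]
Thus $|\beta|\ge b:=\ell/(12e)$ and $|m|\le e/\omega<1\le S$. It remains to solve $m(T,T')=\kappa_{\lambda'}/c$.

We first show that $m$ has a nonsingular derivative. Its partial derivatives are positive multiples of $m-\psi(T)$ and $\psi(T')-m$. On $[a,a+\ell]$, the tangent $\dot\psi=-e^{(\lambda'-\ii\omega)s}$ turns strictly monotonically through an angle less than $\pi$. By Rolle's theorem, $\psi$ meets any line at no more than two parameter values. Hence $\psi(T)\ne\psi(T')$, and the open arc between these points lies strictly on one side of the line through them. So does its weighted mean $m$. The two partial derivatives are therefore independent over $\R$.

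By the Arzel\`a--Ascoli theorem, the data $(\lambda',a,W(a+\cdot))$ subject to \eqref{eq:W} range over a compact set. The derivative of $m$ is jointly continuous in these data and in $(T-a,T'-a)$. The inverse function theorem then gives $r_0>0$, depending only on $S$, such that the image of the square \eqref{eq:square} always contains a disc of radius $r_0$. Its center $m_0$ satisfies $|m_0|<1$.

Choose $\Gamma\ni1$ so that every point of the unit disc is at distance less than $r_0/S$ from some $1/c$ with $c\in\Gamma$. This choice is legitimate because $S$ and $r_0$ do not depend on $\Gamma$. Applied to the point $m_0/\kappa_{\lambda'}$, it gives $c$ with $|\kappa_{\lambda'}/c-m_0|<r_0$. Hence $\kappa_{\lambda'}/c$ is a value of $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prescribed}(b).]
Choose $\gamma>0$ with $e^{2\gamma}b=2$, and add $\gamma I$ to every state matrix in \eqref{eq:plant}. This preserves Assumption \ref{ass:plant}. The states, inputs, and outputs of the new plant are $e^{\gamma t}$ times those of \eqref{eq:plant}. It is thus enough to find, for every controller of \eqref{eq:plant}, a trajectory along which $e^{\gamma t}w(t)$ is unbounded.

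Twins at stage $0$ are obtained in the mode $(0,0,1)$ by taking $\Delta z(0)=0$, $\Delta w(0)=1$, and $\Delta\zeta_0(0)=e^{-\ii\omega t_0}$. Lemma \ref{lem:twins} gives twins at every stage, with $e^{2\gamma k}|\Delta w(2k)|\ge2^k$.

If (B) occurs finitely often, two trajectories are eventually extended forever, and $e^{\gamma t}w$ is unbounded on one of them. If (B) occurs infinitely often, the common initial segments in (B) are nested and define one closed-loop trajectory. On it, $e^{\gamma t}|w|$ reaches $2^{k-1}$ at each such stage $k$.

In both cases the signal switches once in each interval $[2k+1/5,2k+1]$, so it belongs to $\cS(6/5,2,2)$.
\end{proof}

\section{Example}
The plant studied in~\cite{WY2014} has $\tau_s=0.5$ and
\begin{align*}
A_1&=\begin{bmatrix}0&-1\\-1&-2\end{bmatrix},&B_1&=\begin{bmatrix}1\\-1\end{bmatrix},&C_1&=\begin{bmatrix}1&1\end{bmatrix},\\
A_2&=\begin{bmatrix}1&2\\-2&-1\end{bmatrix},&B_2&=\begin{bmatrix}-2\\1\end{bmatrix},&C_2&=\begin{bmatrix}1&-1\end{bmatrix}.
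\end{align*}
With the gains given there and eleven quantization levels, \eqref{eq:WY} requires $\tau_a>5.55$. Both modes are controllable, and $\eta=2$. By Theorem \ref{thm:periodic}, $\tau_a>1$ is enough with other inputs and a sufficiently fine quantizer, without any dwell time.

For this plant we can take $v\equiv1$ in the proof of Lemma \ref{lem:prepared}. Then $g_q(0)=\pm(B_1-B_2)$, and up to sign the functions in \eqref{eq:H} are
\begin{align*}
C_1e^{A_1h}(B_1-B_2)&=e^{-h}\bigl(\cosh\sqrt2h+2\sqrt2\sinh\sqrt2h\bigr),\\
C_2e^{A_2h}(B_1-B_2)&=5\cos\sqrt3h+\sqrt3\sin\sqrt3h.
\end{align*}
Both are positive at $h=0.5$, so $\tau_s\notin\cH$. Corollary \ref{cor:periodic} shows that $\cS(\tau_d)$ is stabilizable with the same periodic clock for every $\tau_d>0.5$.

\section{Concluding Remarks}
For controllable and observable modes, we have found the worst-case switching rates that sampled and quantized output feedback can tolerate. With closed cells, the periodic clock needs more than $\eta$ samples per switch. When the dwell time exceeds the sampling period, small prescribed jitter reduces this number to two, and small self-triggered jitter reduces it to one.

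The schemes may use large inputs, and their alphabets come from a compactness argument. We have not estimated how the input size and the data rate grow as the thresholds are approached.

\end{document}
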